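# EXPONENTIAL GAPS FOR SMALL COST-INDEPENDENT RELAXATIONS OF CAPACITATED NETWORK DESIGN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether any reformulation of manageable size can guarantee useful lower bounds for fixed charge network design. We consider all linear and semidefinite relaxations that depend on the network, its capacities and its demands, but not on the costs. We construct networks with two commodities and unit capacities on which every such relaxation of size at most $2^{|A|^\delta}$ underestimates the optimal value by a factor of at least $2^{|A|^\delta}$, for some 0-1 fixed costs. Here $|A|$ is the number of arcs and $\delta>0$ is a small absolute constant. Exponential gaps also occur with one commodity, on bipartite networks with exponentially large supplies. There, no small relaxation improves substantially on the worst-case guarantee of the weak formulation. No complexity assumption is used. Our examples have zero routing costs, a case in which a factor $|A|$ is attainable in polynomial time.

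**Key words :** Multicommodity capacitated network design, relaxation methods, extended formulations.

**Résumé**

Nous construisons des réseaux à deux produits et à capacités unitaires sur lesquels toute relaxation linéaire ou semi-définie, indépendante des coûts et de taille au plus $2^{|A|^\delta}$, sous-estime l'optimum d'un facteur au moins $2^{|A|^\delta}$ pour certains coûts fixes. Ici, $|A|$ est le nombre d'arcs et $\delta>0$ une constante. Un résultat analogue vaut pour un seul produit lorsque les offres sont exponentiellement grandes.

**Mots-clés :** Conception de réseau multiproduit avec capacités, méthodes de relaxation, formulations étendues.

## 1 Introduction

Lower bounds for fixed charge network design are commonly improved by adding variables and valid inequalities to a flow formulation. Gendron and Crainic [9] compared three formulations obtained in this way, called weak, strong and extended, together with their Lagrangean duals. They observed large gaps. As remedies, they suggested further polyhedral study and, for commodities with several origins and destinations, procedures based on the extended formulation. This raises the question of how much any reformulation of reasonable size can guarantee.

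We show that, in the worst case, the gap remains exponential. The result covers every linear or semidefinite relaxation that is chosen before the costs are known and whose size is below a threshold of the form $2^{|A|^\delta}$. It holds with two commodities and unit capacities, whereas the weak formulation is exact with one commodity and unit capacities. It also holds for the fixed charge transportation problem with large supplies.

These gaps are far larger than the factors achieved by algorithms. On our networks, a simple polynomial procedure is always within a factor $|A|$. On an undirected version of the single-commodity networks, a classical algorithm is within a factor 2. The exponential loss is therefore a limitation of small formulations themselves.

Section 2 defines the model and the relaxations, and reviews earlier work. Section 3 states the results. Section 4 constructs the single-commodity networks. Section 5 analyzes them and derives the two-commodity result. Section 6 discusses the scope of the results and some open questions.

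## 2 Formulations

We first recall the design model, then define the class of relaxations under study, and close with the related literature.

### 2.1 Weak Formulation

Let $G=(N,A)$ be a directed graph and $P$ a set of commodities. Node $i$ has *net supply* $\beta_i^p$ of commodity $p$, positive at origins and negative at destinations, with $\sum_i\beta_i^p=0$. Arc $(i,j)$ has capacity $u_{ij}$, fixed cost $f_{ij}\ge0$ and routing costs $c^p_{ij}\ge 0$. The model is

$$\min \sum_{(i,j)\in A}\sum_{p\in P}c_{ij}^px_{ij}^p+\sum_{(i,j)\in A}f_{ij}y_{ij}\tag{1}$$

- *Flow conservation constraints*
$$\sum_j x_{ij}^p-\sum_j x_{ji}^p=\beta_i^p\qquad\forall i\in N,\ p\in P\tag{2}$$
- *Linking constraints*
$$\sum_{p\in P}x_{ij}^p\le u_{ij}y_{ij}\qquad\forall(i,j)\in A\tag{3}$$
- *Domain constraints*
$$x\ge0,\qquad y\in\{0,1\}^A\tag{4}$$

The partial capacities of [9] are not needed and may be set equal to $u_{ij}$. We write $CW$ for the continuous relaxation of this model.

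By a *network* we mean all the data except the costs. A vector $y$ is a *feasible design* if (2)–(4) hold for some $x$. From now on, routing costs are zero, and $Z(f)$ is the minimum of $f\cdot y$ over feasible designs. In the *undirected uncapacitated version* of a network, an open arc may carry any flow in either direction.

### 2.2 Relaxations and Their Size

A *semidefinite set of order $r$* has the form $\{y(\xi):\Lambda(\xi)\succeq0\}$. Here $\xi$ ranges over a real vector space, $y(\cdot)$ and $\Lambda(\cdot)$ are affine, and $\Lambda(\xi)$ is a symmetric $r\times r$ matrix. A linear program with $r$ inequalities, and any number of variables and equations, is the case of diagonal $\Lambda$.

A *relaxation* $Q$ of a network is a finite union of semidefinite sets that contains every feasible design. If their orders are $r_1,r_2,\dots$, its *size* is $\sum_k(r_k+1)$. Its bound is

$$Z(Q,f)=\inf\{f\cdot y:y\in Q\}.$$

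The same $Q$ must serve for all $f$. Its coefficients are arbitrary, and it need not be efficiently constructible.

The continuous relaxations of the three formulations of [9] have polynomial size. By Proposition 3 of that paper, the associated Lagrangean duals give no better bounds. The knapsack subproblems of its Section 4.4 are also covered on the networks built below. After scaling, they have polynomially bounded integer data, so dynamic programming describes their convex hulls in polynomial size. Finally, a formulation with $r$ inequalities in which $k$ binary variables are kept integral has size at most $2^k(r+1)$.

### 2.3 Related Problems and Formulations

Cutset-based inequalities for this model are studied by Chouman, Crainic and Gendron [7]. For single-commodity capacitated design, Carr et al. [5] obtain a factor $O(|A|)$ from exponentially many knapsack cover inequalities. Chakrabarty et al. [6] show that these inequalities can leave a gap linear in the number of nodes. Bazzi et al. [1] approximate the cover inequalities of one knapsack by a formulation of quasi-polynomial size.

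Lower bounds that apply to all formulations rest on the factorization theorem of Yannakakis [22] and its semidefinite version [8, 12]. Braun et al. [3] extended this approach to approximation and obtained polynomial gaps for the clique problem. Lee, Raghavendra and Steurer [17] and Kothari, Meka and Raghavendra [16] transfer degree lower bounds to size lower bounds. As stated there, these transfers have an additive error that is inverse polynomial in the instance size, which is too large for our purpose.

Rothvoss [20] proved an exponential lower bound for linear formulations of matching. A recent preprint [19] does so for semidefinite formulations, even after a fixed positive shift of the odd-cut slacks. Further semidefinite lower bounds appear in [23, 24]. Section 5.2 proves the transfer result that we need. It may overlap with the methods of these recent works, and we claim no priority for it.

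Closest in spirit is the result of Göös et al. [11] that low-degree Sherali–Adams proofs may need exponentially large coefficients. It concerns one proof system and a different family of problems. Our Section 5.3 adapts the character argument of Grigoriev [13] and Schoenebeck [21] from parity equations to equations over the integers. Section 5.5 uses Itai's idea [15] of enforcing equal flows with a second commodity. We know of no earlier superpolynomial gap that holds for all small relaxations of network design.

## 3 Strength of the Relaxations

We begin with three elementary or known guarantees, against which the main results should be read.

**Proposition 1** *Consider a network that has a feasible design, with zero routing costs.*

*a) With one commodity, integer supplies and integer capacities at most $U$, we have $Z(f)\le U\,Z(CW,f)$.*

*b) With any number of commodities, a number $\lambda$ with $\lambda\le Z(f)\le|A|\lambda$ can be computed in polynomial time.*

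*c) In the undirected uncapacitated version with one commodity, a number $\lambda$ with $\lambda\le Z(f)\le2\lambda$ can be computed in polynomial time.*

**Proof:**
For a), $CW$ is a minimum cost flow problem with unit costs $f_{ij}/u_{ij}$. Take an integer optimal flow and open the arcs that it uses. Each carries at least one unit, so $f_{ij}\le Uf_{ij}x_{ij}/u_{ij}$.

For b), let $\lambda$ be the least nonnegative number for which the arcs with $f_{ij}\le\lambda$ form a feasible design. Each candidate is tested by linear programming.

For c), a design is feasible exactly when it crosses every node set of nonzero net supply. These sets define a proper function in the sense of Goemans and Williamson [10], whose algorithm gives the factor 2 (see also [14]). $\square$

The first main result shows that the factor $U$ in part a) is nearly the best possible, even when it is exponential in the size of the network.

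**Theorem 1** *For every $\varepsilon\in(0,1)$, there are $\delta>0$ and an infinite family of explicit single-commodity bipartite networks with the following properties.*

*a) All supplies and demands are powers of two, the largest is $U\ge2^{|N|^\delta}$, and $u_{ij}=\min(|\beta_i|,|\beta_j|)$.*

*b) For every relaxation $Q$ of size at most $U^{1/\varepsilon}$, there is $f\in\{0,1\}^A$ such that*
$$Z(f)\ge1\qquad\text{and}\qquad Z(Q,f)\le U^{-1+\varepsilon}.$$

*c) Part b) also holds for the undirected uncapacitated versions of these networks.*

With one commodity, Proposition 1 a) shows that large numbers are necessary for such gaps. With two commodities they are not.

**Theorem 2** *There are $\delta>0$ and an infinite family of explicit networks with two commodities, one origin and one destination per commodity, unit capacities, and integer demands at most $|A|$, with the following property. For every relaxation $Q$ of size at most $2^{|A|^\delta}$, there is $f\in\{0,1\}^A$ such that*
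$$Z(f)\ge1\qquad\text{and}\qquad Z(Q,f)\le2^{-|A|^\delta}.$$

## 4 Construction of the Networks

The networks encode an impossible request: an integer matrix whose row sums add up to one more than its column sums. The entries are written in binary and range over exponentially many values. We shall see that a small relaxation can hardly detect the missing unit.

Fix an integer $K\ge2$, and let $n=4d$ be large in terms of $K$. Set

$$L=Kn\lceil\log_2n\rceil,\quad R=2^L,\quad m=2n^2L,\quad H=\lfloor R/(2n^3)\rfloor,\quad T=n^3H,$$
$$\kappa=R^{(K+2)/d},\qquad\theta=(28m\kappa)^2,\qquad q=(\theta m)^2.$$

For fixed $K$, the integers $m,\kappa,\theta,q$ are polynomially bounded in $n$. We assume $L\le n^2$. The constants in the notation $n^{O(n)}$ are absolute, and in particular independent of $K$.

### 4.1 Adder Circuit

A *cell* has five terminals: three inputs, a sum and a carry. Its set of *states* is

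$$\Omega=\{\omega\in\{0,1\}^5:\ \omega_1+\omega_2+\omega_3=\omega_4+2\omega_5\},\qquad|\Omega|=8.$$

The $2n$ rows and columns of an $n\times n$ matrix are called *lines*. Row $n$ has *target* $T+1$, and every other line has target $T$. For each line, each *stage* $p\in\{1,\dots,n\}$ and each *level* $k\in\{0,\dots,L-1\}$, we create one cell. There are $m$ cells in all. Stage $p$ is meant to add the $p$-th entry of the line to a running total.

In a row cell of level $k$, the five terminals have *charges* $2^k(1,1,1,-1,-2)$. In a column cell, the charges have the opposite signs. Terminals are joined by *wires* as follows.

- The sum of a cell is joined to input 1 of the cell at the next stage, in the same line and level.
- The carry of a cell is joined to input 3 of the cell at the next level, in the same line and stage.
- Input 2 of the cell of row $i$, stage $j$ and level $k$ is joined to input 2 of the cell of column $j$, stage $i$ and level $k$.
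- Each remaining terminal is joined to its own *anchor*, which has the opposite charge and a fixed bit. For the sum at stage $n$ and level $k$, this is bit $k$ of the target of the line. All other anchors have bit 0.

Every wire joins opposite charges, and there are at most $5m$ wires. For $s\in\Omega^m$, let $V(s)$ be the number of wires whose two ends have different bits.

### 4.2 Transportation Network

Make $q$ *copies* of each cell, each consisting of five nodes, and add one node per anchor. The net supply of a node is its charge. Inside each copy, join every origin to every destination. For each wire, join every node that represents its positive end to every node that represents its negative end. Set $u_{ij}=\min(|\beta_i|,|\beta_j|)$.

Exchanging rows and columns negates all charges. Hence total supply equals total demand, and there are as many origins as destinations. The largest supply is $U=R$. Both $|N|$ and $|A|$ are polynomial in $n$, so we may assume $|A|\le R$.

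A *selection* $a$ chooses one copy of each cell, and an index $\alpha\in\{1,2,3\}$ for each unchosen copy. It defines a design $y(a)$.

- In an unchosen copy, open the arc between input $\alpha$ and the sum, and the arcs between the other two inputs and the carry.
- For each wire, open the arc between its ends, taken in the chosen copies or at an anchor.

A *table* $t$ assigns a state to every copy. Together with the anchor bits, it gives a bit to every node. Let $f(t)$ equal 1 on arcs whose ends have different bits, and 0 elsewhere.

A state is *compatible* with $\alpha$ if $\omega_\alpha=\omega_4$ and the other two inputs equal $\omega_5$. Each $\alpha$ has four compatible states.

**Proposition 2**

*a) Every $y(a)$ is a feasible design.*

*b) $Z(f(t))\ge1$ for every table $t$.*

*c) If $t$ gives the states $s\in\Omega^m$ to the copies chosen by $a$, and compatible states to all other copies, then $f(t)\cdot y(a)=V(s)$.*

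*These statements also hold for the undirected uncapacitated version.*

**Proof:**
The open arcs of $y(a)$ partition the nodes into stars with charges $(w,-w)$ or $\pm(w,w,-2w)$. Filling these arcs to capacity gives a feasible flow, which proves a).

For b), consider the set of nodes with bit 1. Each copy contributes zero to its net supply, by the definition of $\Omega$. The anchors contribute the row targets minus the column targets, which is 1. Some flow must therefore leave the set, along an arc of cost 1.

For c), compatibility means that the open arcs of the unchosen copies cost nothing. The other open arcs correspond to the wires. $\square$

## 5 Analysis of the Relaxations

Suppose that a small relaxation gives a bound of at least $\gamma$ for every $f(t)$. We show that $V-\gamma$ is then extremely close to a sum of squares of low degree. We then construct a linear functional that is almost zero on $V$ and almost nonnegative on such sums. This forces $\gamma$ to be small.

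For matrices, $\|\cdot\|$ is the Frobenius norm, and PSD stands for positive semidefinite.

### 5.1 Factorization

The first step is the usual factorization [8, 12, 22], with a rescaling in the manner of [4].

**Proposition 3** *Let $Q$ be a relaxation of size $r$ with $Z(Q,f(t))\ge\gamma\ge0$ for all $t$. There are PSD matrices $\Phi(a),\Psi(t)$ of a common order such that*

$$\operatorname{Tr}(\Phi(a)\Psi(t))=f(t)\cdot y(a)-\gamma,\qquad\|\Phi(a)\|\le r,\qquad\|\Psi(t)\|\le|A|.$$

**Proof:**
Consider one nonempty semidefinite set of $Q$. Restrict $\xi$ to the affine hull of its feasible set, and let $\xi_0$ lie in the relative interior. The kernel of $\Lambda(\xi_0)$ lies in the kernel of every feasible $\Lambda(\xi)$. After removing this common kernel, the system is strictly feasible. Semidefinite duality then gives $B(t)\succeq0$ and $\nu(t)\ge0$ with

$$f(t)\cdot y(\xi)-\gamma=\operatorname{Tr}(B(t)\Lambda(\xi))+\nu(t)$$

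for all $\xi$ in the affine hull.

Let $\Psi(t)$ be block diagonal, with one block $\operatorname{diag}(B(t),\nu(t))$ for each set. For each $a$, choose a set containing $y(a)=y(\xi_a)$. Let $\Phi(a)$ equal $\operatorname{diag}(\Lambda(\xi_a),1)$ in that block and zero elsewhere. This gives the identity, with order at most $r$.

Compress all matrices to the sum of the ranges of the $\Phi(a)$. Let $\bar\Phi$ be a convex combination of the $\Phi(a)$ with maximum determinant. It is positive definite, and first-order optimality gives $\operatorname{Tr}(\bar\Phi^{-1}\Phi(a))\le r$. Replace $\Phi(a)$ by $\bar\Phi^{-1/2}\Phi(a)\bar\Phi^{-1/2}$, and $\Psi(t)$ by $\bar\Phi^{1/2}\Psi(t)\bar\Phi^{1/2}$.

Now $\operatorname{Tr}\Phi(a)\le r$. Moreover, $\operatorname{Tr}\Psi(t)$ is a convex combination of the numbers $f(t)\cdot y(a)-\gamma\le|A|$. The Frobenius norm of a PSD matrix is at most its trace. $\square$

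### 5.2 Sums of Squares

Draw $\alpha$ uniformly from $\{1,2,3\}$, and then draw $\omega$ uniformly among its compatible states. Let $\mu$ be the law of $\omega$. The two constant states have probability $1/4$ each. The other six have probability $1/12$ each, and each is compatible with exactly one $\alpha$.

For any function $g$ from $\Omega$ to a Euclidean space with $\mathbb E_\mu g=0$,

$$\mathbb E\,\big\|\mathbb E[g\mid\alpha]\big\|^2\le\tfrac12\,\mathbb E_\mu\|g\|^2.\tag{5}$$

Indeed, let $g_\alpha$ be the average of $g$ over the two nonconstant states compatible with $\alpha$. Then $\mathbb E[g\mid\alpha]$ is a constant plus $g_\alpha/2$. Its variance is at most $\frac14\mathbb E\|g_\alpha\|^2\le\frac12\mathbb E_\mu\|g\|^2$.

Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_7$ of $L^2(\mu)$. Each of these functions is bounded by $\sqrt{12}<4$. For $\sigma\in\{0,\dots,7\}^m$, put $\chi_\sigma(s)=\prod_c\chi_{\sigma_c}(s_c)$, and let $|\sigma|$ be the number of nonzero coordinates. We use the same notation for a single coordinate. A function has *degree at most $k$* if it is a linear combination of the $\chi_\sigma$ with $|\sigma|\le k$.

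We first treat one cell. Its selection $a$ consists of a uniform copy $h\in\{1,\dots,q\}$ and independent uniform indices for the other copies. Given $a$ and $s\in\Omega$, set $t_h=s$ and draw the other states independently and uniformly among the compatible ones. If $s$ has law $\mu$, then $t$ has law $\mu^q$.

**Proposition 4** *Let $\Psi$ map $\Omega^q$ to PSD matrices of any order, and put $\Psi_a(s)=\mathbb E[\Psi(t)\mid a,s]$. There are PSD matrices $\Psi'_a$, each divided into $8\times8$ blocks, such that*

$$\Psi_a(s)=\sum_{\sigma,\tau=0}^7\theta^{-(|\sigma|+|\tau|)/2}\chi_\sigma(s)\chi_\tau(s)\,(\Psi'_a)_{\sigma\tau},\tag{6}$$

$$\mathbb E_a\|\Psi'_a\|^2\le(1+1/m)^2\,\mathbb E_{\mu^q}\|\Psi\|^2.\tag{7}$$

**Proof:**
Let $\bar\Psi_a=\mathbb E_s\Psi_a(s)$, where $s$ has law $\mu$. We claim that

$$\mathbb E_a\|\bar\Psi_a\|^2\le\mathbb E\|\Psi\|^2,\qquad\mathbb E_{a,s}\|\Psi_a(s)-\bar\Psi_a\|^2\le\frac1q\,\mathbb E\|\Psi\|^2.\tag{8}$$

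The first inequality is Jensen's. For the second, use the orthogonal decomposition $\Psi=\sum_I\Psi^I$, where $\Psi^I$ depends only on the copies in $I$ and has mean zero in each of them [18]. For fixed $h$,

$$\Psi_a(s)-\bar\Psi_a=\sum_{I\ni h}\mathbb E[\Psi^I\mid a,s].$$

The term for $I$ depends only on $s$ and on the indices of the copies in $I\setminus\{h\}$. It has mean zero in each of these variables, so the terms are orthogonal. Applying (5) once for each copy in $I\setminus\{h\}$ bounds its mean square by $2^{1-|I|}\mathbb E\|\Psi^I\|^2$. Averaging over $h$ and using $|I|2^{1-|I|}\le1$ proves (8).

We also need a known inequality for PSD matrices $X,Y$ (see [2]):

$$\|(X-Y)^2\|\le\|X^2-Y^2\|.\tag{9}$$

To see it, let $v_i$ be orthonormal eigenvectors of $X-Y$, with eigenvalues $\lambda_i$. Then $v_i^\top(X^2-Y^2)v_i=\lambda_i\,v_i^\top(X+Y)v_i$, which has absolute value at least $\lambda_i^2$. Summing squares gives (9).

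Now fix $a$. Let $W(s)=\Psi_a(s)^{1/2}$, and expand $W(s)=\sum_\sigma\chi_\sigma(s)W_\sigma$. Stack the eight symmetric matrices $\theta^{|\sigma|/2}W_\sigma$ vertically into a matrix $J$, and set $\Psi'_a=JJ^\top$. Then (6) holds. Furthermore,

$$J^\top J=\bar\Psi_a+(\theta-1)\,\mathbb E_s(W(s)-W_0)^2\ \preceq\ \bar\Psi_a+\theta\,\mathbb E_s\big(W(s)-\bar\Psi_a^{1/2}\big)^2,$$

because $W_0=\mathbb E_sW(s)$. The Frobenius norm is monotone on PSD matrices, and $\|JJ^\top\|=\|J^\top J\|$. Hence (9) gives

$$\|\Psi'_a\|\le\|\bar\Psi_a\|+\theta\,\mathbb E_s\|\Psi_a(s)-\bar\Psi_a\|.$$

Minkowski's inequality, (8) and $\theta/\sqrt q=1/m$ yield (7). $\square$

Because the order of the matrices is unrestricted, this result can be applied to all cells in turn.

**Proposition 5** *Under the assumptions of Proposition 3, there is a PSD matrix $\Gamma$, indexed by $\{0,\dots,7\}^m$, such that*

$$V(s)-\gamma=\sum_{\sigma,\tau}\Gamma_{\sigma\tau}\chi_\sigma(s)\chi_\tau(s)\qquad\forall s\in\Omega^m,\tag{10}$$

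$$|\Gamma_{\sigma\tau}|\le\min\big\{5m,\ 3r|A|\,\theta^{-(|\sigma|+|\tau|)/2}\big\}.\tag{11}$$

**Proof:**
Write $a=(a_1,\dots,a_m)$ and $t=(t_1,\dots,t_m)$ by cells, and draw the cells independently as above. We construct PSD matrices $\Psi^{(c)}$ that depend on $a_1,\dots,a_c$ and $t_{c+1},\dots,t_m$. Start with $\Psi^{(0)}=\Psi$. To obtain $\Psi^{(c)}$, apply Proposition 4 to $\Psi^{(c-1)}$ as a function of $t_c$, for each fixed value of its other arguments.

By (6), linearity of conditional expectation and induction, $\Psi^{(m)}$ has blocks indexed by $\sigma,\tau\in\{0,\dots,7\}^m$ and satisfies

$$\mathbb E[\Psi(t)\mid a,s]=\sum_{\sigma,\tau}\theta^{-(|\sigma|+|\tau|)/2}\chi_\sigma(s)\chi_\tau(s)\,\Psi^{(m)}_{\sigma\tau}(a).$$

By (7), $\mathbb E_a\|\Psi^{(m)}\|^2\le(1+1/m)^{2m}|A|^2\le9|A|^2$. Define

$$\Gamma_{\sigma\tau}=\theta^{-(|\sigma|+|\tau|)/2}\,\mathbb E_a\operatorname{Tr}\big(\Phi(a)\Psi^{(m)}_{\sigma\tau}(a)\big).$$

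This matrix is PSD, since $\Phi(a)$ and $\Psi^{(m)}(a)$ are. Propositions 2 c) and 3 give (10), and the Cauchy–Schwarz inequality gives the second bound in (11).

Averaging (10) under $\mu^m$ shows that $\operatorname{Tr}\Gamma=\mathbb EV-\gamma\le5m$. This gives the first bound. $\square$

### 5.3 An Almost Positive Functional

The next result says that, for functions of low degree, the circuit behaves as if it could be satisfied, up to an exponentially small error.

**Proposition 6** *There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ such that:*

*a) $\tilde{\mathbb E}1=1$ and $|\tilde{\mathbb E}g|\le n^{O(n)}\|g\|_\infty$;*

*b) $|\tilde{\mathbb E}V|\le n^{O(n)}/R$;*

*c) the matrix $(\tilde{\mathbb E}[\chi_\sigma\chi_\tau])_{|\sigma|,|\tau|\le d}$ differs from a PSD matrix by at most $n^{O(n)}/R$ in each entry.*

**Proof:**
We first define probability distributions in which a single row misses its target. We then show that the choice of this row hardly matters.

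*Distributions.* For $z\in\mathbb Z_R^{n\times n}$, let $s(z)\in\Omega^m$ be the states obtained by adding the entries of each line in binary, modulo $R$. Each line starts from zero, and each stage has initial carry zero. The states in a line depend only on the entries of that line. The only wires that can be violated are those from a top-level carry or a final sum to its anchor.

Let $\mathbf 1_{ij}$ denote a unit matrix. For an $(n-1)\times(n-1)$ matrix $w$, define

$$Dw=\sum_{i,j<n}w_{ij}\,(\mathbf 1_{ij}-\mathbf 1_{in}-\mathbf 1_{nj}+\mathbf 1_{nn}).$$

All line sums of $Dw$ are zero. For $\ell<n$, let $z^\ell$ be the matrix with all entries $n^2H$, plus $\mathbf 1_{nn}-\mathbf 1_{\ell n}$. It meets every target except that of row $\ell$.

On $\mathbb Z_R^{(n-1)\times(n-1)}$, using representatives of least absolute value, let $\varphi(w)$ be proportional to $\prod_{i,j}\max(H-|w_{ij}|,0)$, with $\sum_w\varphi(w)^2=1$. Set

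$$\mathbb E_\ell\,g=\sum_w\varphi(w)^2\,g\big(s(z^\ell+Dw)\big).$$

When $\varphi(w)\neq0$, the integer matrix $z^\ell+Dw$ is nonnegative and its line sums are at most $T+1<R$. No overflow occurs, so every violated wire is attached to a cell of row $\ell$.

*Consistency.* Call a row $\ell<n$ *free* for a set $S$ of lines if $\ell\notin S$. Let $|S|\le2d$, let $\ell\ne\ell'$ be free rows, and choose a column $j<n$ outside $S$. With $v=\mathbf 1_{\ell j}-\mathbf 1_{\ell'j}$,

$$z^\ell-z^{\ell'}=Dv-\mathbf 1_{\ell j}+\mathbf 1_{\ell'j}.\tag{12}$$

The function $\max(H-|x|,0)$ on the integers has squared norm $(2H^3+H)/3$, and its difference sequence has squared norm $2H$. A unit shift in one coordinate therefore changes $\varphi$ by at most $2/H$ in norm, and

$$\|\varphi(\cdot+v)-\varphi\|_2\le4/H.\tag{13}$$

By (12), the matrices $z^\ell+Dw$ and $z^{\ell'}+D(w+v)$ agree on all lines of $S$. If $g$ depends only on cells in these lines, it follows that

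$$|\mathbb E_\ell g-\mathbb E_{\ell'}g|\le\|g\|_\infty\sum_w|\varphi(w)^2-\varphi(w+v)^2|\le8\|g\|_\infty/H.\tag{14}$$

Let $S(\sigma)$ be the set of lines that contain a cell $c$ with $\sigma_c\ne0$. For $|\sigma|\le2d$, define $\tilde{\mathbb E}\chi_\sigma=\mathbb E_\ell\chi_\sigma$, where $\ell$ is the first row free for $S(\sigma)$. Extend this definition linearly.

There are $n^{O(n)}$ such indices $\sigma$, and $\|\chi_\sigma\|_\infty\le4^{2d}$. Every coefficient of $g$ is at most $\|g\|_\infty$ in absolute value. This proves a).

Next, let $g$ depend on at most $2d$ cells, and let $\ell$ be free for their lines. Expanding $g$, applying (14) to each term and using $1/H\le4n^3/R$ gives

$$|\tilde{\mathbb E}g-\mathbb E_\ell g|\le n^{O(n)}\|g\|_\infty/R.\tag{15}$$

The indicator that a given wire is violated depends on at most two cells. Its expectation under $\mathbb E_\ell$ is zero when $\ell$ is free for their lines. Summing (15) over the wires proves b).

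*Fourier expansion.* Write $e(x)=\exp(2\pi\mathrm i\,x/R)$. The function $(-1)^{\text{bit }k\text{ of }x}$ has period $M=2^{k+1}$. Its Fourier coefficients on $\mathbb Z_M$ vanish at even $j$. At odd $j$, their absolute value is

$$\frac{2}{M|\sin(\pi j/M)|}\le\frac1{\min(j,M-j)}.$$

The sum of their absolute values is thus at most $2L$.

The state of a cell in $s(z)$ is determined by three bits: bit $k$ of the entry being added, and bit $k$ of the running totals before and after the addition. Each is a bit of a linear form, modulo $R$, in the entries of the line. A function of this state that is bounded by 4 therefore has Fourier coefficients of total absolute value at most $8\cdot4\cdot(2L)^3$. This total is submultiplicative. Hence, for $|\sigma|\le d$,

$$\chi_\sigma(s(z))=\sum_\zeta c_\sigma(\zeta)\,e(\zeta\cdot z),\qquad\sum_\zeta|c_\sigma(\zeta)|\le(256L^3)^d=n^{O(n)},\tag{16}$$

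where every $\zeta$ vanishes outside the lines of $S(\sigma)$.

*Positivity.* A *labelled frequency* is a matrix $\zeta\in\mathbb Z_R^{n\times n}$, together with a set of at most $d$ lines outside which it vanishes. A row is free for several labelled frequencies if it is free for the union of their sets. Any three have a common free row, since $3d<n-1$. Put

$$p_\ell(\zeta,\zeta')=e\big((\zeta-\zeta')\cdot z^\ell\big),\qquad\rho(\eta)=\max_v|e(\eta\cdot v)-1|,$$

where $v$ ranges over the fewer than $n^3$ matrices $\mathbf 1_{\ell j}-\mathbf 1_{\ell'j}$ with $\ell,\ell',j<n$. The function $\rho$ is even and subadditive. If $\ell$ and $\ell'$ are free for $\zeta,\zeta'$, then (12) gives

$$|p_\ell(\zeta,\zeta')-p_{\ell'}(\zeta,\zeta')|\le\rho\big(D^\top(\zeta-\zeta')\big).\tag{17}$$

Let $\hat\varphi$ be the unitary Fourier transform of $\varphi$. Parseval's identity and (13) give

$$\sum_\eta|\hat\varphi(\eta)|^2=1,\qquad\sum_\eta\rho(\eta)^2|\hat\varphi(\eta)|^2\le16n^3/H^2.\tag{18}$$

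Parseval's identity also gives

$$\begin{aligned}C_\ell(\zeta,\zeta')&:=\sum_w\varphi(w)^2e\big((\zeta-\zeta')\cdot(z^\ell+Dw)\big)\\&=p_\ell(\zeta,\zeta')\sum_\eta\hat\varphi(\eta-D^\top\zeta)\,\overline{\hat\varphi(\eta-D^\top\zeta')}.\end{aligned}$$

For each $\eta$, choose a labelled frequency $\zeta^\eta$ that minimizes $\rho(\eta-D^\top\zeta^\eta)$. For each labelled frequency $\zeta$, choose a row $\ell(\zeta,\eta)$ free for $\zeta,\zeta^\eta$, and define a vector $X_\zeta$ by

$$X_\zeta(\eta)=p_{\ell(\zeta,\eta)}(\zeta,\zeta^\eta)\,\hat\varphi(\eta-D^\top\zeta).$$

Fix $\zeta,\zeta'$, a row $\ell$ free for them, and $\eta$. Write $\rho_1=\rho(\eta-D^\top\zeta)$ and $\rho_2=\rho(\eta-D^\top\zeta')$. Let $\ell^*$ be free for $\zeta,\zeta',\zeta^\eta$.

By (17) and the choice of $\zeta^\eta$, replacing the rows in the phase factors of $X_\zeta(\eta)$ and $X_{\zeta'}(\eta)$ by $\ell^*$ changes these factors by at most $2\rho_1$ and $2\rho_2$. After this replacement,

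$$p_{\ell^*}(\zeta,\zeta^\eta)\,\overline{p_{\ell^*}(\zeta',\zeta^\eta)}=p_{\ell^*}(\zeta,\zeta'),$$

which is within $\rho_1+\rho_2$ of $p_\ell(\zeta,\zeta')$. The total error in the phase is at most $3(\rho_1+\rho_2)$. Summing over $\eta$, with the Cauchy–Schwarz inequality and (18), we obtain

$$|\langle X_\zeta,X_{\zeta'}\rangle-C_\ell(\zeta,\zeta')|\le24n^{3/2}/H.\tag{19}$$

Finally, let $Y_\sigma=\sum_\zeta c_\sigma(\zeta)X_\zeta$, with each $\zeta$ labelled by $S(\sigma)$. If $\ell$ is free for $S(\sigma)\cup S(\tau)$, then (16) and (19) show that $\mathbb E_\ell[\chi_\sigma\chi_\tau]$ is within $n^{O(n)}/R$ of $\langle Y_\sigma,Y_\tau\rangle$. By (15), the same holds for $\tilde{\mathbb E}[\chi_\sigma\chi_\tau]$. The real part of a Gram matrix is PSD, which proves c). $\square$

### 5.4 One Commodity

**Proof of Theorem 1:**
Take $K\ge1/\varepsilon$, to be fixed below, and use the network of Section 4. Since $U=R\ge2^n$ and $|N|$ is polynomial in $n$, part a) holds for some $\delta>0$ depending on $K$.

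Let $Q$ have size $r\le U^{1/\varepsilon}\le R^K$, and put $\gamma=\min_tZ(Q,f(t))$. By Proposition 2 b), it suffices to show that $\gamma\le R^{-1+\varepsilon}$. We may assume $\gamma>0$.

Apply Proposition 5 and write $V-\gamma=F+\Delta$, where $F$ collects the terms of (10) with $|\sigma|,|\tau|\le d$. There are at most $(7m)^k$ indices with $|\sigma|=k$, so

$$\sum_{|\sigma|=k}\theta^{-k/2}\|\chi_\sigma\|_\infty\le\big(28m/\sqrt\theta\big)^k=\kappa^{-k}.$$

These quantities sum to at most 2, and those with $k>d$ sum to at most $\kappa^{-d}$. By (11),

$$\|\Delta\|_\infty\le12\,r|A|\,\kappa^{-d}\le12/R,$$

because $\kappa^d=R^{K+2}$ and $|A|\le R$.

Both $V$ and $F$ have degree at most $2d$, and hence so does $\Delta$. Proposition 6 a) gives $|\tilde{\mathbb E}\Delta|\le n^{O(n)}/R$.

The coefficients of $F$ form a principal submatrix of $\Gamma$. It is PSD and has $n^{O(n)}$ entries, each at most $5m$ in absolute value. The inner product of two PSD matrices is nonnegative, so Proposition 6 c) gives $\tilde{\mathbb E}F\ge-n^{O(n)}/R$. Together with Proposition 6 b), this yields

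$$\gamma=\tilde{\mathbb E}V-\tilde{\mathbb E}F-\tilde{\mathbb E}\Delta\le n^{C_0n}/R$$

for an absolute constant $C_0$ and all large $n$. Since $R\ge n^{Kn}$, taking $K\ge C_0/\varepsilon$ proves b).

The argument used feasibility only through Proposition 2, so it also proves c). $\square$

### 5.5 Two Commodities

**Proof of Theorem 2:**
Start from a network of Theorem 1 with $\varepsilon=1/2$. Divide all supplies and demands by $2R$, so that each has the form $2^{-j}$ with $1\le j\le L+1$. Give every original arc capacity 1. This does not change the feasible designs, since the flow on an arc never exceeds the supply or the demand at its ends. All arcs added below also have capacity 1.

*Producing the supplies.* For the moment, allow *pairs* of arcs that must carry equal flows. Add a transshipment node, called the hub. For an origin of supply $2^{-j}$, add a path $g_0,g_1,\dots,g_j$ in which $g_j$ is that origin. Make $g_0$ a unit origin and all other nodes of the path transshipment nodes. Pair each arc $(g_{i-1},g_i)$ with a new arc from $g_{i-1}$ to the hub. Exactly $2^{-j}$ units then reach $g_j$.

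Treat destinations in the same way, with all arcs reversed and with $g_0$ a unit destination. The hub is balanced, because the original network has equal numbers of origins and destinations, and equal total supply and demand.

*Enforcing the pairs.* Call the present commodity number 1. Replace each paired arc $b=(i,i')$ by:

- a unit origin $b^+$ and a unit destination $b^-$ of commodity 1;
- an arc $(b^+,i')$;
- a path $\Pi_b$ from $i$ to $b^-$ and a path $\bar\Pi_b$ from $b^+$ to $b^-$, each with three arcs and new internal nodes.

If $\Pi_b$ carries $x_b$ units of commodity 1, then $\bar\Pi_b$ carries $1-x_b$ and $(b^+,i')$ carries $x_b$. The construction thus simulates the arc $b$.

For each ordered pair $(b,b')$ of partners, add a unit origin and a unit destination of commodity 2. Join the origin to the tails of the middle arcs of $\Pi_b$ and $\bar\Pi_{b'}$, and join their heads to the destination. Each middle arc belongs to exactly one such construction. The unit can be routed through these two middle arcs exactly when $(1-x_b)+x_{b'}\ge1$. The two orders together impose $x_b=x_{b'}$.

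Finally, give each commodity one source, joined to all its unit origins, and one sink, joined from all its unit destinations. The amount to be shipped is the number of its unit origins, so all these arcs are saturated.

No other routings are possible. Commodity 1 cannot enter a unit destination of commodity 2, from which only the sink of commodity 2 is reachable. After crossing a middle arc, commodity 2 cannot continue to a node $b^-$, from which only the sink of commodity 1 is reachable.

*Transferring the gap.* The feasible designs of the original network are therefore exactly the restrictions of the feasible designs of the new one to the original arcs. Projecting a relaxation onto these arcs does not increase its size. Apply Theorem 1 to the projection, and give the new arcs fixed cost zero. Every relaxation of size at most $R^2$ then has a cost vector with $Z(f)\ge1$ and bound at most $R^{-1/2}$. Since $R\ge2^n$ and the new network has polynomially many arcs in $n$, the theorem follows. $\square$

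## 6 Conclusions and Perspectives

We have shown that cost-independent linear and semidefinite relaxations of fixed charge network design have exponential worst-case gaps, unless their size is itself exponential in a power of the network size. This holds for one commodity with large supplies, and for two commodities with unit capacities.

The scope of this conclusion and the remaining questions are as follows.

- The results do not apply to cutting plane or branching methods that adapt to the costs. Nor do they apply to Lagrangean subproblems whose convex hulls have no small description. Proposition 1 shows that methods outside our class can do exponentially better.
- The bad cost vector depends on the relaxation, and the networks are artificial. We make no claim about typical instances.
- The exponent $\delta$ is small, and we have not tried to optimize it. We do not know whether both the size threshold and the gap can be raised to $2^{\Omega(|A|)}$.
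- Our networks contain large complete bipartite subgraphs. It remains open whether exponential gaps occur on planar networks.
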